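# Treewidth Governs the Worst-Case Coding Advantage of Caching Networks with Few Routes per Item

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a network of caches loses by restricting itself to *content placement*, i.e., to storing copies of items or fountain-coded fractions of them. Requests follow fixed paths and are served one at a time. We compare the caching gain of the best placement with that of the best *code*, under which a cache may hold any function of the catalog. The coding advantage of a topology is the largest ratio of the two gains over all capacities, link weights, demands and paths.

Consider any topology with $n$ nodes and treewidth $\tau$. We prove that if each node uses at most $r$ routes per item, the coding advantage is at most $r\tau\,2^{O(\sqrt{\log n})}$. Conversely, with two routes per node and item, it is at least $\tau\,2^{-O(\sqrt{\log \tau})}$. For constant $r\ge2$, the coding advantage of every topology thus equals its treewidth up to a factor $n^{o(1)}$. On planar topologies the same holds for $r=1$, which is destination-based routing. The factor $2^{\Theta(\sqrt{\log n})}$ is unavoidable even at treewidth two, but it drops to $O(\log^2 n)$ when each item has one source, reached over unique shortest paths.

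## 1. Introduction

In a *caching network*, a request for a content item travels along a given path toward a source of that item, and caches on the path may serve it early. The routing cost saved in this way is the *caching gain*. Ioannidis and Yeh [11] used this model to capture information-centric networks, CDNs and peer-to-peer systems. They gave a distributed, adaptive algorithm whose gain is within $1-1/e$ of that of the best allocation of items to caches. The algorithm maximizes a concave relaxation $L$, which is also the gain of fountain-coded content [24]. Their paper closes by asking about caching such content.

This guarantee compares one placement with another. A cache, however, is only memory, and it could store a combination of many items. A response would then be assembled from the caches on its path, none of which need hold any part of the requested item. To know whether a placement algorithm uses the network's memory well, we must compare it with all such codes.

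Our goal is to determine *on which topologies placement is close to optimal among all codes*. Let the network have $n$ nodes and treewidth $\tau$, and let each node forward each item over at most $r$ routes. Throughout, requests are served one at a time, and a source uses its permanent copy of an item only to serve that item. Our contributions are as follows.

- We prove that no code, linear or not, exceeds the gain of the best placement by more than a factor $r\tau\,2^{O(\sqrt{\log n})}$. This holds for all capacities, weights and demands. The algorithm of [11] therefore has a guarantee against every code.
- We prove that *every* topology admits capacities, weights, demands and paths, with $r=2$, under which a linear code beats every placement by a factor $\tau\,2^{-O(\sqrt{\log\tau})}$.
- We obtain the same lower bound with $r=1$ on planar graphs and, up to a constant, on graphs excluding any fixed minor. For $r=1$ on general graphs we prove only the weaker bound $\tau^{1/9-o(1)}$.
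- We show that the factor $2^{\Theta(\sqrt{\log n})}$ is necessary, through a network of treewidth two with $r=1$ and unit weights. If each item has one source and requests follow unique shortest paths, the advantage is $O(\tau\log^2 n)$.

The upper bound faces one main obstacle. If memory could be moved between nodes, a placement could imitate a code by concentrating memory on small separators. Capacities are fixed, however, and a separator may have no memory at all. The memory of different nodes then has different value, and these values can vary arbitrarily along a path. We show that all paths can nevertheless be sorted into $2^{O(\sqrt{\log n})}$ families, each behaving like a cache hierarchy, where the chain rule for mutual information applies. For the lower bound, we take a known locally decodable code and embed its decoding sets as request paths in an arbitrary graph.

Section 2 discusses related work, and Section 3 gives the model. Section 4 reviews the code that we use. Our main results are in Section 5. Section 6 treats destination-based and shortest-path routing, and Section 7 concludes.

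## 2. Related Work

Shanmugam et al. [24] studied placement in femtocaching networks. They gave an approximation algorithm for uncoded items and observed that coding each item separately leads to a convex program. Ioannidis and Yeh [11] treated general paths and obtained an adaptive algorithm. Later work added routing decisions [12], a network-wide memory budget [19] and adversarial requests [16]. The benchmark in all of these papers is the best placement.

The coded caching of Maddah-Ali and Niesen [18] gains by serving several requests with one broadcast. Our model has no such opportunity, so any advantage comes from storage alone.

Closest to our question is the work on storage codes over graphs. Sahraei and Gastpar [23] require each hyperedge of a hypergraph to recover a prescribed file, and ask when separate coding of the files suffices. Li and Sun [17] study the graphs that admit the highest storage rates. Acharya et al. [1] and Pathegama and Cadambe [20] give conditions under which uncoded storage minimizes latency, when all nodes want all files equally and may contact any node. In particular, [20] proves this for trees. To our knowledge, no earlier result bounds the advantage of coding, from above and below, for an arbitrary topology.

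The codes behind our lower bounds are locally decodable codes [13]. Storing derivatives of a polynomial and decoding along lines is due to Woodruff and Yekhanin [25] and Kopparty, Saraf and Yekhanin [15]. Braverman and He [3] used locally decodable codes to separate network coding from Steiner tree packing in undirected multicast. Their graphs are built for that purpose, and the gap in their problem is $O(\log n)$.

Our embedding uses the path-of-sets theorem of Chekuri and Chuzhoy [5] and the cut-matching game [14]. Embedding an expander with congestion two through this game is a known technique [6, 10], as is routing in expanders by random walks [4]. Our grid construction is in the spirit of single-layer permutation layouts [2]. The hubs in Section 6.2 are those of separator-based distance labels [9].

## 3. Model

We follow the model of [11], and extend it to arbitrary codes. Logarithms are in base 2.

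### 3.1 Caches, Requests and Routes

The network is a symmetric directed graph $G(V,E)$ with $n$ nodes and at least one edge. We write $\tau$ for the treewidth of the underlying undirected graph. Sending one item over the edge $(u,v)$ costs $w_{uv}\ge0$.

Items have equal size and form a catalog $\mathcal C$. Each item has a set of designated sources, which hold it permanently. Node $v$ has $c_v\in\{0,1,2,\dots\}$ cache slots, *not counting* permanent copies. For $T\subseteq V$, let $c(T)=\sum_{v\in T}c_v$.

A request $(i,p)\in\mathcal R$ arrives at rate $\lambda_{(i,p)}$ and asks for item $i$ over a simple path $p=(p_1,\dots,p_{|p|})$. The last node of $p$ is a source of $i$, and no earlier node is. The response travels back from there to $p_1$.

A *route* of item $i$ at node $v$ is the suffix, starting at $v$, of the path of some request for $i$. An instance is *$r$-routed* if every item has at most $r$ routes at every node. It is 1-routed exactly when the next hop depends only on the current node and the item, as in destination-based forwarding.

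### 3.2 Placements and Fountain Codes

A *prefix* is a pair $(i,S)$ with $S=(p_1,\dots,p_k)$ for some $(i,p)\in\mathcal R$ and $1\le k<|p|$. We also view $S$ as a set of nodes. Let $\alpha_{iS}$ be the sum of $\lambda_{(i,p)}w_{p_{k+1}p_k}$ over the requests that have this prefix.

A *placement* is a matrix $Y\in[0,1]^{V\times\mathcal C}$ with $\sum_i y_{vi}\le c_v$ for all $v$. Its gain is

$$L(Y)=\sum_{(i,S)}\alpha_{iS}\min\Big\{1,\sum_{v\in S}y_{vi}\Big\}.\tag{1}$$

For integral $Y$, this is the caching gain of [11]. For fractional $Y$, it is the gain when each item is fountain-coded separately and $v$ holds a fraction $y_{vi}$ of item $i$ [24].

Let $L^*=\max_Y L(Y)$. The Projected Gradient Ascent algorithm of [11] stores only whole items. Its expected gain is asymptotically at least $(1-1/e)L^*$ [11, Theorem 3 and Appendix A].

### 3.3 Arbitrary Codes

Let the items be independent uniform strings $W_i\in\{0,1\}^B$. A *code* chooses $B$ and stores at each node $v$ a string $Z_v$ of $c_vB$ bits, which may be any function of the catalog. We write $Z_S=(Z_v)_{v\in S}$.

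A request $(i,p)$ is served by one message per edge of $p$, whose length is fixed by the code. The source computes its message from $W_i$ and its cache. Every other node computes its message from its cache and the message it receives, and $p_1$ must recover $W_i$. A message of $\ell$ bits on edge $(u,v)$ costs $w_{uv}\ell/B$. The gain of the code is the expected cost saved relative to sending whole items from the sources.

The message that enters a prefix $S$ determines $W_i$ together with $Z_S$. It therefore has at least $H(W_i\mid Z_S)$ bits. Hence the gain of a code is at most

$$\sum_{(i,S)}\alpha_{iS}f_i(S),\qquad\text{where } f_i(S)=I(W_i;Z_S)/B\in[0,1].\tag{2}$$

### 3.4 The Coding Advantage

Let $F^{\mathrm{cod}}$ be the supremum of the gains of all codes. The *coding advantage* of the topology $G$ is

$$\Gamma_r(G)=\sup\, F^{\mathrm{cod}}/L^*.$$

The supremum is over all $r$-routed instances on $G$ with $L^*>0$. Clearly, $\Gamma_r(G)$ is at least 1 and nondecreasing in $r$.

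**Table 1: Notation Summary**

| Symbol | Meaning |
|---|---|
| $n,\ \tau$ | Number of nodes and treewidth of $G$ |
| $r$ | Maximum number of routes per node and item |
| $c_v,\ Z_v$ | Capacity and contents of the cache at $v$ |
| $(i,S)$ | A prefix of a request for item $i$ |
| $f_i(S)$ | Fraction of item $i$ revealed by the caches in $S$ |
| $L^*,\ F^{\mathrm{cod}}$ | Best gain of a placement and of a code |
| $\Gamma_r(G)$ | Coding advantage of $G$ |

## 4. Derivative Codes

We first review the code of [15, 25] in the form that we need. For an integer $m\ge1$, set

$$q=2^m,\qquad N=q^m=2^{m^2},\qquad d=q-1,$$

and let $\beta_1,\dots,\beta_d$ be the nonzero elements of $\mathbb F_q$. The catalog is $\mathbb F_q^m$, and each item is one element of $\mathbb F_q$. Let $P$ be the $m$-variate polynomial of degree at most $q-1$ in each variable that satisfies $P(i)=W_i$ for all $i$.

There are $d$ *tiers* of caches $v_{t,x}$, where $1\le t\le d$ and $x\in\mathbb F_q^m$. Cache $v_{t,x}$ stores the coefficients of the monomials of total degree at most $m$ in $P(x+X)$. These take $\binom{2m}{m}\le q^2$ slots.

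For $\rho\in\mathbb F_q^m$, the *line* of item $i$ in direction $\rho$ is the set $\{v_{t,\,i+\beta_t\rho}:1\le t\le d\}$. The $N$ lines of an item partition the caches.

**Lemma 1** [15, 25]**.** *Item $W_i$ is a linear function of the contents of any one of its lines.*

*Proof.* The polynomial $Q(z)=P(i+z\rho)$ has degree at most $md$. Cache $v_{t,i+\beta_t\rho}$ determines $Q$ modulo $(z-\beta_t)^{m+1}$, linearly. These moduli are coprime, and their product has degree $(m+1)d>md$. The line therefore determines $Q$ linearly, and $Q(0)=W_i$. ∎

To turn this code into a lower bound, it suffices to route many lines of each item through $G$.

**Lemma 2.** *Let the caches $v_{t,x}$ be distinct nodes of $G$, and let $O$ be a set of further nodes. Suppose that each item $i$ has $\nu$ distinct simple paths such that:*

*(a) each path visits all caches of some line of $i$, and meets $O$ exactly in its last node;*

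*(b) each cache lies on at most two of these paths;*

*(c) the paths give $i$ at most $r$ routes at every node.*

*Then $\Gamma_r(G)\ge\nu/(2q^3)$.*

*Proof.* Make every node of $O$ a source of every item, and give each path rate 1. Edges leaving $O$ have weight 1, and all other edges have weight 0. Each $v_{t,x}$ has capacity $q^2$, and all other nodes have capacity 0.

By Lemma 1, $W_i$ is a sum of terms, one computable at each cache of a line. A response can accumulate this sum along the path, and the source sends nothing. Thus $F^{\mathrm{cod}}\ge N\nu$. By (1) and (b), every placement has $L(Y)\le2\sum_{v,i}y_{vi}\le2dNq^2$. ∎

## 5. The Coding Advantage of a Topology

Our main result is the following. All implied constants are absolute.

**Theorem 1.** *For every graph $G$ with $n$ nodes and treewidth $\tau\ge1$, and every $r\ge1$,*

$$\Gamma_r(G)\le r\,\tau\,2^{O(\sqrt{\log n})}\qquad\text{and}\qquad\Gamma_2(G)\ge\tau\,2^{-O(\sqrt{\log\tau})}.$$

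*In particular, $\Gamma_r(G)=\tau\,2^{\pm O(\sqrt{\log n})}$ for every constant $r\ge2$.*

Together with the guarantee recalled in Section 3.2, this gives:

**Corollary 1.** *On every $r$-routed instance, Projected Gradient Ascent asymptotically attains an expected gain of at least $F^{\mathrm{cod}}/(r\tau\,2^{O(\sqrt{\log n})})$. Every topology has a 2-routed instance on which no placement attains more than a fraction $2^{O(\sqrt{\log\tau})}/\tau$ of $F^{\mathrm{cod}}$.*

We first show that the upper bound must depend on $r$ and $n$. We then prove the two bounds in Sections 5.2 and 5.3.

### 5.1 Placement Suboptimality at Treewidth Two

Some limit on the number of routes is necessary. Take hubs $u_0,\dots,u_d$, join every cache of tier $t$ to $u_{t-1}$ and $u_t$, and let $O=\{u_d\}$. This graph has treewidth two, and every line can be routed through it. Lemma 2 with $r=\nu=N$ gives $\Gamma_r\ge r^{1-o(1)}=n^{1-o(1)}$.

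Even a single route per node and item does not make the advantage polylogarithmic.

**Theorem 2.** *There are arbitrarily large planar graphs of treewidth two with*

$$\Gamma_1(G)\ge2^{(1-o(1))\sqrt{\log n}}.$$

*The bound is attained with one source, unit weights, unit rates, and paths of minimum hop count.*

*Proof.* Let $h$ be large and $\kappa=\lceil2^h/h^2\rceil$. By pigeonhole, there is a family $\mathcal A$ of $\kappa$ subsets of $\{1,\dots,h\}$ whose elements have the same sum. For $0\le j<h$, let $a_j(A)$ be the number of elements of $A$ greater than $j$. These numbers determine $A$, and they add up to the sum of its elements. Hence,

$$\text{for distinct }A,A'\in\mathcal A\text{ there is a }j\text{ with }a_j(A')<a_j(A).\tag{3}$$

*Network.* Take the tree of strings over $[\kappa]$ of length at most $h$, and add the source as the parent of the empty string. For each string $z$ of length less than $h$, replace the edge to its parent by $h+1$ parallel two-edge paths. Call their middle nodes $(z,0),\dots,(z,h)$. The graph is planar, has treewidth two, and has $n\le2^{h^2}$ nodes. Leaves have capacity 1, node $(z,a)$ has capacity $\kappa^a$, and all other nodes have capacity 0.

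*Demand.* The items are the pairs $(A,\sigma)$ with $A\in\mathcal A$ and $\sigma\in[\kappa]^A$. Leaf $x\in[\kappa]^h$ requests the $\kappa$ items $(A,x|_A)$. A request for $(A,\sigma)$ climbs the tree, and leaves a string $z$ of length $j<h$ through $(z,a_j(A))$. The instance is 1-routed.

*Code.* Each leaf stores the XOR of the items that it requests. Let $z$ have length $j$. Node $(z,a)$ stores every item $(A',\sigma)$ that is requested below $z$ and has $a_j(A')<a$. Each $A'$ contributes at most $\kappa^{a-1}$ such items, so they fit.

By (3), the path of a request passes a copy of every *other* item that its leaf requests. The response collects the XOR of these items, and the leaf cancels it from its own contents. The source sends nothing, and no edge carries more than $B$ bits. The gain is therefore at least $\kappa^{h+1}$.

*Placement.* Paths have $2h+1$ edges. Hence $L(Y)$ is at most $2h+1$ times the sum of $y_{vi}$ over all requests $(i,p)$ and nodes $v\in p$. The leaves contribute at most $\kappa^h$ to this sum. An item routed through $(z,a)$ has $\kappa^{h-j-a}$ requests passing there, so this node contributes at most $\kappa^{h-j}$. Summing over $z$ and $a$ gives

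$$L^*\le(2h+1)(h^2+h+1)\kappa^h.$$

The ratio of the two gains is $\Omega(2^h/h^5)$, and $h\ge\sqrt{\log n}$. ∎

In this example, paths from the same leaf meet scarce memory at different heights. Codes exploit the number of such patterns. Our upper bound counts them.

### 5.2 From Codes to Placements

#### 5.2.1 Overview

Fix an $r$-routed instance and a code. For a suitable $K\ge1$, we seek $y_{vi}\ge0$ such that

$$\sum_{v\in S}y_{vi}\ge f_i(S)\ \text{ for all prefixes }(i,S),\qquad\sum_iy_{vi}\le Kc_v\ \text{ for all }v.\tag{4}$$

Given a solution, the entries $\min\{1,y_{vi}/K\}$ form a placement. By (1) and (2), its gain is at least $1/K$ times that of the code. In fact (4) says more: fountain codes with $K$ times the capacity serve *every request* at no greater cost than the code.

By Farkas' lemma, (4) is feasible if the following holds. For all *prices* $\pi_v\ge0$ and *flows* $\xi_{iS}\ge0$ that satisfy

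$$\sum_{S:\,v\in S}\xi_{iS}\le\pi_v\quad\text{for all }v\text{ and }i,\tag{5}$$

we have

$$\sum_{(i,S)}\xi_{iS}f_i(S)\le K\sum_v\pi_vc_v.\tag{6}$$

From now on we fix $\pi$ and $\xi$ satisfying (5), and discard prefixes of zero flow. All nodes of the remaining prefixes have positive price. We will split the prefixes into types, and bound each type by viewing it as a cache hierarchy.

#### 5.2.2 Hierarchies and Bottlenecks

Our first lemma contains all the information theory that we need.

**Lemma 3.** *Consider a rooted forest in which each vertex $a$ carries a set $T_a\subseteq V$ and a number $\mu_a$. Let $\mathcal Q$ be a set of prefixes, each assigned to a vertex of the forest. Suppose that:*

*(a) if $(i,S)$ is assigned to $a$, then $S$ is covered by the sets of $a$ and its ancestors;*

*(b) for each item $i$ and vertex $a$, the prefixes of $i$ assigned to $a$ or its descendants have total flow at most $\mu_a$.*

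*Then $\sum_{(i,S)\in\mathcal Q}\xi_{iS}f_i(S)\le\sum_a\mu_a\,c(T_a)$.*

*Proof.* Order the catalog, and let $W_{<i}$ denote the items before $i$. Let $U_a$ be the union of the sets of the strict ancestors of $a$. Define

$$z_{ai}=I(W_i;Z_{T_a}\mid Z_{U_a},W_{<i})/B\ge0.$$

The chain rule over items gives $\sum_iz_{ai}\le H(Z_{T_a})/B\le c(T_a)$.

Let $(i,S)$ be assigned to $a$. By the chain rule along the forest, the sum of $z_{a'i}$ over $a$ and its ancestors $a'$ equals $I(W_i;Z_{U_a\cup T_a}\mid W_{<i})/B$. By (a) and the independence of the items, this is at least $f_i(S)$.

Multiply by $\xi_{iS}$ and sum over $\mathcal Q$. By (b), each $z_{ai}$ receives a coefficient of at most $\mu_a$. ∎

The limit on routes enters through the next observation.

**Lemma 4.** *Fix an item $i$, a sequence of nodes $\sigma$, and $\theta>0$. Consider the prefixes of $i$ that contain an initial part of $\sigma$ in which some node has price below $\theta$. Their total flow is at most $\theta$.*

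*Proof.* All of them contain the first node of $\sigma$ whose price is below $\theta$. Apply (5) at that node. ∎

#### 5.2.3 Clusters

We use the standard separator property of treewidth [21]. Every $D\subseteq V$ contains a set $X_D$ of at most $\tau+1$ nodes such that $D\setminus X_D$ splits into two parts, each of size at most $2|D|/3$, with no edge between them.

If $|D|\ge2$, then $2\lfloor2|D|/3\rfloor\ge|D|$. We can therefore distribute $X_D$ between the two parts and keep both sizes at most $2|D|/3$. This splits $D$ into two *children*, and every edge between them has an endpoint in $X_D$. A singleton $D$ has $X_D=D$ and is its own only child.

Let $s=\lceil\sqrt{2\log n}\,\rceil$. Starting from $V$, we reach singletons after $s^2\ge\log_{3/2}n$ rounds of splitting. We call the resulting sets *clusters*.

The *gates* of a cluster $D$ are the nodes in the separators of its strict ancestors. There are at most

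$$b=(\tau+1)s^2$$

of them. Every edge leaving $D$ has an endpoint that is a gate of $D$, as one sees by considering the smallest cluster that contains both endpoints.

*Remark.* If memory could be moved, we would now be done. Put an amount $f_i(D)$ of each item $i$ at each node of $X_D$, for every cluster $D$. A prefix meets the separator of the smallest cluster containing it, so the first condition of (4) holds. Since $\sum_if_i(D)\le c(D)$, the total memory is $O(\tau\log n)\,c(V)$. The argument below is needed to respect the capacity of each individual node.

#### 5.2.4 Types

Keep only the clusters whose depth is a multiple of $s$. They form levels $0,\dots,s$. Each level partitions $V$, level $s$ consists of singletons, and each cluster has at most $\Lambda=2^s$ children on the next level.

Consider a prefix $(i,S)$ with first node $u$. Let $V=D_0\supseteq\dots\supseteq D_s=\{u\}$ be the clusters containing $u$. The *top* of the prefix is the largest $t$ with $S\subseteq D_t$.

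For $t\le\ell<s$, the *$\ell$-tail* of $S$ runs from its first node outside $D_{\ell+1}$ to its end. The $s$-tail is $S$ itself. Let $\phi_\ell$ be the smallest price on the $\ell$-tail. Tails shrink as $\ell$ decreases, so $\phi_t\ge\dots\ge\phi_s>0$.

We round this sequence from the bottom up. Let $\psi_s$ be the largest integer power of $\Lambda$ that is at most $\phi_s$. For $\ell=s-1,\dots,t$, set

$$\psi_\ell=\begin{cases}\Lambda\psi_{\ell+1}&\text{if }\phi_\ell\ge\Lambda\psi_{\ell+1},\\ \psi_{\ell+1}&\text{otherwise.}\end{cases}\tag{7}$$

By induction, $\psi_\ell\le\phi_\ell$ for all $\ell$. The *type* of the prefix is $(t;\psi_t,\dots,\psi_s)$.

**Lemma 5.** *Fix a type, an item $i$, and a cluster $D$ at a level $\ell\ge t$. The prefixes of $i$ that have this type and start in $D$ have total flow at most $M\psi_\ell$, where $M=2rb\Lambda^2$.*

*Proof.* We use downward induction on $\ell$.

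If $\ell=s$, each such prefix is an initial part of one of the at most $r$ routes of $i$ at the single node of $D$. It contains a node of price $\phi_s<\Lambda\psi_s$. By Lemma 4, the total flow is at most $r\Lambda\psi_s$.

If $\ell<s$ and $\psi_\ell=\Lambda\psi_{\ell+1}$, we sum the inductive bound over the at most $\Lambda$ children of $D$.

Suppose finally that $\ell<s$ and $\psi_\ell=\psi_{\ell+1}$. By (7), every prefix of this type has $\phi_\ell<\Lambda\psi_\ell$. Consider those that start in a given child $D'$ of $D$. The first edge on which such a prefix leaves $D'$ has a gate $g$ of $D'$ as an endpoint. Its $\ell$-tail is therefore an initial part of a route of $i$ at $g$, or of such a route with $g$ deleted. Over all children, there are at most $2rb\Lambda$ of these sequences. By Lemma 4, each accounts for a flow of at most $\Lambda\psi_\ell$. ∎

#### 5.2.5 Proof of the Upper Bound

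Fix a type. We apply Lemma 3 to the forest of clusters at levels $t,\dots,s$. For a cluster $D$ at level $\ell$, set

$$T_D=\{v\in D:\pi_v\ge\psi_\ell\},\qquad\mu_D=M\psi_\ell.$$

Assign each prefix of the type to the level-$s$ cluster of its first node. Condition (b) is Lemma 5.

To check (a), let $v\in S$, and let $\ell\ge t$ be the largest level with $v\in D_\ell$. Then $v$ lies on the $\ell$-tail of $S$. Hence $\pi_v\ge\phi_\ell\ge\psi_\ell$, and $v\in T_{D_\ell}$.

Since each level partitions $V$, the contribution of the type to the left side of (6) is at most

$$M\sum_{\ell=t}^{s}\psi_\ell\;c(\{v:\pi_v\ge\psi_\ell\}).\tag{8}$$

A type is determined by $\psi_s$ and by a *pattern*, which consists of $t$ and the $s-t$ binary choices in (7). There are fewer than $2^{s+1}$ patterns.

Fix a pattern and a level $\ell$. As $\psi_s$ varies, $\psi_\ell$ runs over distinct powers of $\Lambda$. The powers that are at most $\pi_v$ sum to at most $2\pi_v$. Summing (8) over all types thus proves (6) with

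$$K=2^{s+1}\cdot(s+1)\cdot2M=r(\tau+1)\,s^2(s+1)\,8^{s+1}.$$

This is $r\tau\,2^{O(\sqrt{\log n})}$, which proves the upper bound of Theorem 1. ∎

### 5.3 Embedding the Code in an Arbitrary Graph

#### 5.3.1 Two Structural Tools

A *strong path-of-sets system* of width $N$ and length $J$ consists of disjoint node sets $C_1,\dots,C_J$, together with disjoint subsets $A_j,B_j\subseteq C_j$ of size $N$. We use the following of its properties.

- Any two disjoint subsets of $A_j$ of equal size $k$ are joined by $k$ node-disjoint paths inside $C_j$.
- The sets $A_j$ and $B_j$ are joined by $N$ node-disjoint paths inside $C_j$.
- For $j<J$, the sets $B_j$ and $A_{j+1}$ are joined by $N$ paths. All of these paths, over all $j$, are node-disjoint and have no internal node in $\bigcup_jC_j$.

**Path-of-sets theorem** [5]**.** *There is a constant $a$ such that, for all $N,J>2$, every graph of treewidth $\tau\ge2$ with $\tau/\log^a\tau>aNJ^a$ contains a strong path-of-sets system of width $N$ and length $J$.*

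In the *cut-matching game* on an even number $N$ of vertices, one player names a bisection in each round. The other player adds any perfect matching across it.

**Cut-matching theorem** [14]**.** *Within $R=O(\log^2N)$ rounds, the first player can force the union of the matchings to have edge expansion at least $1/2$.*

#### 5.3.2 Lanes and Blocks

As $\Gamma_2(G)\ge1$, we may assume that $\tau$ is large. Take the code of Section 4 with $m=\lfloor\sqrt{\log\tau}\rfloor-a'$, where $a'$ is a constant, and let $J=dR+1=2^{O(m)}$. If $a'$ is large enough, $G$ contains a system of width $N=2^{m^2}$ and length $J$. Moreover, $N=\tau\,2^{-O(\sqrt{\log\tau})}$.

Concatenating the paths of the system gives $N$ disjoint *lanes*. Each lane meets every $A_j$ in one node. Label the lanes by $\mathbb F_q^m$. For $1\le t\le d+1$, let $v_{t,x}$ be the node of lane $x$ in $A_{(t-1)R+1}$. The nodes with $t\le d$ are the caches, and those with $t=d+1$ form $O$.

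For each $t\le d$, play the cut-matching game on the lanes. Answer the bisection of round $k$ by $N/2$ disjoint paths inside $C_j$, where $j=(t-1)R+k$, that join the two corresponding halves of $A_j$. We call these paths *connectors*. They define a perfect matching of the lanes across the bisection. After $R$ rounds we have an $R$-regular multigraph $H_t$ on the lanes, with edge expansion at least $1/2$.

*Block $t$* is the subgraph of $G$ formed by these connectors and by the lane segments from $v_{t,x}$ to $v_{t+1,x}$. The construction has three properties.

1. Every node lies on at most one lane and at most one connector.
2. Blocks $t$ and $t+1$ share only the nodes $v_{t+1,x}$. Other pairs of blocks are disjoint.
3. Each $v_{t+1,x}$ has degree one in block $t$.

#### 5.3.3 Routing the Lines

Fix an item $i$. For $t<d$, its line in direction $\rho$ must cross block $t$ from lane $i+\beta_t\rho$ to lane $i+\beta_{t+1}\rho$. In block $d$, we let it end on the lane where it starts. In each block, these $N$ demands form a permutation of the lanes.

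**Lemma 6.** *There are $\nu\ge N/(d\,m^{O(1)})$ lines of $i$ whose demands can be met by vertex-disjoint walks in every $H_t$.*

*Proof.* Let $\Pi$ be the transition matrix of the lazy random walk on $H_t$, which is symmetric. By Cheeger's inequality, its spectral gap is $\Omega(1/R^2)$. Hence there is a $T=O(R^2\log N)=m^{O(1)}$ such that all entries of $\Pi^k$ lie in $[1/(2N),\,2/N]$ for $k\ge T$.

Meet each demand $(x,x')$, independently, by a lazy walk of $2T$ steps from $x$ conditioned to end at $x'$. This walk is at $z$ after $k$ steps with probability

$$\Pi^k(x,z)\,\Pi^{2T-k}(z,x')\,/\,\Pi^{2T}(x,x').$$

This is at most $4\Pi^k(x,z)$ if $k\le T$, and at most $4\Pi^{2T-k}(z,x')$ if $k\ge T$. The demands form a permutation, so in both cases the sum over demands is at most 4. The expected number of walks visiting $z$ is thus at most $4(2T+1)\le12T$.

Say that two lines *conflict* if their walks share a vertex in some $H_t$. By independence, the expected number of conflicting pairs is at most $dN(12T)^2/2$. Fix an outcome with at most this many. By Turán's theorem, some $N/(1+144dT^2)$ or more lines are pairwise free of conflicts. ∎

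#### 5.3.4 Proof of the Lower Bound

Take one of the lines given by Lemma 6. In block $t$, consider the segments of the lanes that its walk visits and the connectors that it traverses. They form a connected subgraph. Choose in it a simple path from the line's node in tier $t$ to its node in tier $t+1$.

By property 3, this piece contains no other node of tier $t+1$. By property 2, the $d$ pieces then concatenate to a simple path. This path visits the whole line and meets $O$ only at its end.

The walks of the chosen lines are disjoint. Each lane segment and each connector therefore serves at most one of them. A line that reaches a cache $v_{t+1,x}$ from block $t$ ends its piece there, so it is also the line served by the next segment of lane $x$. By property 1, every node of $G$ lies on at most two paths of item $i$.

All conditions of Lemma 2 thus hold with $r=2$, and

$$\Gamma_2(G)\ge\frac{\nu}{2q^3}\ge\frac{N}{2^{O(m)}}=\tau\,2^{-O(\sqrt{\log\tau})}.$$

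This completes the proof of Theorem 1. ∎

Since every node lies on at most two paths of any item, this lower bound holds even against placements that may move memory freely between nodes.

## 6. Destination-Based and Shortest-Path Routing

### 6.1 One Route per Node and Item

The second route in Section 5.3 lets paths of the same item cross. In a grid we can do without crossings, because the lines of the code permute each coordinate separately.

**Theorem 3.** *If $G$ has a $g\times g$ grid minor, then $\Gamma_1(G)\ge g\,2^{-O(\sqrt{\log g})}$.*

The proof is in Appendix A.

Planar graphs have grid minors with $g=\Omega(\tau)$ [22]. So do graphs excluding a fixed minor, with a constant that depends on that minor [8]. General graphs have grid minors with $g\ge\tau^{1/9-o(1)}$ [7]. With Theorem 1, we obtain:

**Corollary 2.** *For planar graphs, and for graphs excluding any fixed minor, $\Gamma_1(G)=\tau\,2^{\pm O(\sqrt{\log n})}$, with constants depending on the minor. For an arbitrary family of graphs, $\Gamma_1(G)=n^{o(1)}$ if and only if $\tau=n^{o(1)}$.*

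For example, the $\sqrt n\times\sqrt n$ grid has $\Gamma_1(G)=n^{1/2\pm o(1)}$.

### 6.2 Consistent Paths

Call an instance *consistent* if any two paths that visit $u$ and later $v$ agree between $u$ and $v$, whichever items they request. Unique shortest paths are consistent, and so are arbitrary paths in a tree. The paths of Theorem 2 are not, as they break ties differently for different items.

**Theorem 4.** *Every consistent $r$-routed instance satisfies*

$$F^{\mathrm{cod}}\le O\big(\tau\log n\,(r+\log n)\big)\,L^*.$$

*In particular, if each item has one source and requests follow unique shortest paths, then $F^{\mathrm{cod}}\le O(\tau\log^2n)\,L^*$.*

*Proof.* We again prove (6), now using all clusters of Section 5.2.3. For a prefix $(i,S)$, let $D$ be the smallest cluster containing $S$. Then $S$ meets $X_D$. Let $g$ be its first node in $X_D$, which we call its *hub*. The *head* of $S$ ends at $g$, and its *tail* starts at $g$.

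Let $\psi$ be the largest integer power of 2 such that all prices on the tail are at least $\psi$ and all prices on $S$ are at least $\psi/n$. Group the prefixes by $(D,g,\psi)$, and fix one group.

By the maximality of $\psi$, each prefix in the group has a tail node of price below $2\psi$, or a node of price below $2\psi/n$. For any one item, prefixes of the first kind have flow at most $2r\psi$, by Lemma 4. Those of the second kind have flow at most $2\psi$, by summing (5) over such nodes. The total is at most $4r\psi$.

By consistency, the heads of all prefixes in the group form a tree rooted at $g$. We apply Lemma 3 to this tree, assigning each prefix to its first node. At the root, take

$$T_g=\{v\in D:\pi_v\ge\psi\},\qquad\mu_g=4r\psi.$$

The set $T_g$ contains all tails. At any other vertex $v$, take $T_v=\{v\}\setminus T_g$ and $\mu_v=\pi_v$, which is valid by (5). The group then contributes at most

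$$4r\psi\,c(T_g)+\sum_{v\in D:\ \psi/n\le\pi_v<\psi}\pi_vc_v.$$

Summing over $\psi$ gives at most $(8r+\log n+1)\sum_{v\in D}\pi_vc_v$. Each cluster has at most $\tau+1$ hubs, and each node lies in $O(\log n)$ clusters. This proves the first claim. In the special case, the instance is consistent and $r=1$. ∎

## 7. Conclusions

When nodes use few routes per item, treewidth determines the worst-case advantage of coding over placement, up to a subpolynomial factor if two routes are allowed. On topologies of small treewidth, existing adaptive placement algorithms are within a subpolynomial factor of every code. On topologies of polynomial treewidth, some demands defeat every placement by a polynomial factor.

Our lower bounds are asymptotic and worst-case. Those of Theorems 1 and 3 choose the paths and capacities, and charge only the links at the sources. We have not shown that the advantage is $\tau^{1-o(1)}$ on every graph when $r=1$, and we have no matching lower bound for unique shortest paths. It also remains open whether a distributed, adaptive algorithm can discover a good code when the demand admits one.

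## References

[1] S. Acharya, P. V. Kumar, and V. R. Cadambe. On existence of latency optimal uncoded storage schemes in geo-distributed data storage systems. In *ISIT*, 2024.

[2] A. Aggarwal, J. Kleinberg, and D. P. Williamson. Node-disjoint paths on the mesh and a new trade-off in VLSI layout. *SIAM J. Comput.*, 2000.

[3] M. Braverman and Z. He. Undirected multicast network coding gaps via locally decodable codes. arXiv:2510.18737, 2025.

[4] A. Z. Broder, A. M. Frieze, and E. Upfal. Existence and construction of edge-disjoint paths on expander graphs. *SIAM J. Comput.*, 1994.

[5] C. Chekuri and J. Chuzhoy. Polynomial bounds for the grid-minor theorem. *J. ACM*, 2016.

[6] J. Chuzhoy and S. Li. A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2. *J. ACM*, 2016.

[7] J. Chuzhoy and Z. Tan. Towards tight(er) bounds for the excluded grid theorem. *J. Combin. Theory Ser. B*, 2021.

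[8] E. D. Demaine and M. Hajiaghayi. Linearity of grid minors in treewidth with applications through bidimensionality. *Combinatorica*, 2008.

[9] C. Gavoille, D. Peleg, S. Pérennes, and R. Raz. Distance labeling in graphs. *J. Algorithms*, 2004.

[10] M. Hatzel, P. Komosa, M. Pilipczuk, and M. Sorge. Constant congestion brambles. *Discrete Math. Theor. Comput. Sci.*, 2022.

[11] S. Ioannidis and E. Yeh. Adaptive caching networks with optimality guarantees. In *SIGMETRICS*, 2016. arXiv:1604.03175.

[12] S. Ioannidis and E. Yeh. Jointly optimal routing and caching for arbitrary network topologies. In *ICN*, 2017.

[13] J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. In *STOC*, 2000.

[14] R. Khandekar, S. Rao, and U. Vazirani. Graph partitioning using single commodity flows. *J. ACM*, 2009.

[15] S. Kopparty, S. Saraf, and S. Yekhanin. High-rate codes with sublinear-time decoding. *J. ACM*, 2014.

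[16] Y. Li, T. Si Salem, G. Neglia, and S. Ioannidis. Online caching networks with adversarial guarantees. *Proc. ACM Meas. Anal. Comput. Syst.*, 2021.

[17] Z. Li and H. Sun. On extremal rates of storage over graphs. arXiv:2210.06363, 2022.

[18] M. A. Maddah-Ali and U. Niesen. Fundamental limits of caching. *IEEE Trans. Inf. Theory*, 2014.

[19] V. S. Mai, S. Ioannidis, D. Pesavento, and L. Benmohamed. Optimal cache allocation for named data caching under network-wide capacity constraint. arXiv:1810.07229, 2018.

[20] M. Pathegama and V. R. Cadambe. Latency-optimal geo-distributed storage over structured networks. arXiv:2609.05229, 2026.

[21] N. Robertson and P. D. Seymour. Graph minors. II. Algorithmic aspects of tree-width. *J. Algorithms*, 1986.

[22] N. Robertson, P. D. Seymour, and R. Thomas. Quickly excluding a planar graph. *J. Combin. Theory Ser. B*, 1994.

[23] S. Sahraei and M. Gastpar. GDSP: A graphical perspective on the distributed storage systems. arXiv:1702.04525, 2017.

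[24] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire. FemtoCaching: Wireless content delivery through distributed caching helpers. *IEEE Trans. Inf. Theory*, 2013.

[25] D. Woodruff and S. Yekhanin. A geometric approach to information-theoretic private information retrieval. *SIAM J. Comput.*, 2007.

## Appendix A. Proof of Theorem 3

Identify $\mathbb F_q$ with the digits $\{0,\dots,q-1\}$ in any way. The *home row* of a string $\rho$ of $j$ digits is $\sum_{k=1}^j\rho_k(2q)^{j-k}$.

**Lemma 7.** *For each $j\ge0$, there is a rectangular grid with $(2q)^j$ rows and $q^j(2+j(q+1))$ columns, and with $q^j$ marked horizontal edges labelled by the strings of $j$ digits, that has the following property.*

*For any permutations $\sigma_1,\dots,\sigma_j$ of the digits, the grid contains $q^j$ disjoint paths from its first column to its last, one for each string $\rho$. Path $\rho$ starts and ends in its home row, and uses the marked edge $(\sigma_1(\rho_1),\dots,\sigma_j(\rho_j))$.*

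*Proof.* We first note that $k$ paths in distinct rows can all be shifted vertically by the same amount, using $k$ spare columns. Each path makes its move in a column of its own. The path furthest in the direction of the shift moves first, and the others follow in order. When a path moves, those ahead of it are already beyond its target row, and those behind it have not moved. The paths therefore stay disjoint.

We now use induction on $j$. For $j=0$, the grid is a single marked edge.

For $j\ge1$, divide the rows into strips $0,\dots,2q-1$ of height $(2q)^{j-1}$. *Bundle $e$* consists of the paths with $\rho_1=e$. Its home rows lie in strip $e$. Place $q$ copies of the grid for $j-1$ side by side in strip $q$, and prepend the digit $x$ to the labels in copy $x$. Leave $q^j$ spare columns before, between and after the copies. The total number of columns is

$$q\cdot q^{j-1}\big(2+(j-1)(q+1)\big)+(q+1)q^j=q^j\big(2+j(q+1)\big).$$

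Before copy $x$, shift all paths by a whole number of strips, so that bundle $\sigma_1^{-1}(x)$ lies in strip $q$. All bundles then lie within strips $1,\dots,2q-1$. Route this bundle through the copy by induction, and let the other bundles run straight. After the last copy, shift all paths back to their home rows. ∎

To prove the theorem, we may assume that $g$ is large. Place $d$ copies of the grid for $j=m$ in series, one per tier, and append a final column. The result has at most $N2^{O(m)}$ rows and columns. It fits in a $g\times g$ grid for $m=\lfloor\sqrt{\log g}\rfloor-a'$, where $a'$ is a sufficiently large constant.

For item $i$, use the permutations $\sigma_k(\rho_k)=i_k+\beta_t\rho_k$ in the copy for tier $t$. We obtain $N$ disjoint paths, which we extend horizontally into the final column. In each tier $t$, path $\rho$ uses the marked edge labelled $i+\beta_t\rho$.

Now represent the grid as a minor of $G$. Each grid vertex becomes a connected set of nodes, these sets are disjoint, and each grid edge becomes a fixed edge of $G$. Let $v_{t,x}$ be the left endpoint of the edge representing marked edge $x$ of tier $t$. Let $O$ consist of the right endpoints of the edges that enter the final column.

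Each grid path lifts to a simple path of $G$, which we end at its node in $O$. The lifted paths of an item are disjoint, and each visits a line of that item. Lemma 2 applies with $r=1$ and $\nu=N$, so

$$\Gamma_1(G)\ge N/(2q^3)=g\,2^{-O(\sqrt{\log g})}.\qquad∎$$
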